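# Conditional Hardness of Smoothed Agnostic Learning of Halfspaces in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans and Kothari showed that agnostically learning halfspaces under the Gaussian distribution to excess error $\epsilon$ takes time $n^{\Omega(\log(1/\epsilon))}$, provided that $k$-sparse parity with noise takes time $n^{\Omega(k)}$. We prove conditional lower bounds for an easier task, in which the learner only has to compete with the best halfspace evaluated on inputs perturbed by Gaussian noise of standard deviation $\sigma$. Throughout, $\sigma$ and $\epsilon$ are constants and the output hypothesis is unrestricted.

Our main result assumes that the conjectured time–sample trade-off for noisy XOR over $\mathbb F_2$ is optimal at every constant noise rate. For $\sigma\le 1/3$ and sufficiently small $\epsilon\le\sigma^2$, we show that learning takes time

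$$n^{\Omega\left(\frac{\log(1/\epsilon)}{\sigma^2\log(1/\sigma)}\right)}.$$

Polynomial regression matches this exponent up to the factor $\log(1/\sigma)$. In the known statistical query lower bound, the terms $\log(1/\epsilon)$ and $1/\sigma^2$ appear only as a sum. Under the same assumption, the unsmoothed case of our theorem gives $n^{\Omega(1/(\epsilon^2\log(1/\epsilon)))}$ for every sufficiently small constant $\epsilon$.

We also show, under the sparse parity assumption alone, that the bound $n^{\Omega(\log(1/\epsilon))}$ survives any fixed amount of smoothing. For fixed $\sigma>0$ this is optimal.

**Keywords and phrases** agnostic learning, halfspaces, Gaussian space, smoothed analysis, noisy XOR

## 1 Introduction

A representation-independent lower bound rules out learning algorithms no matter what form their hypotheses take. Such a bound is most informative when the learner has been given every reasonable advantage. Klivans and Kothari [15] proved one for agnostically learning halfspaces when the examples are drawn from the standard Gaussian.

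In this paper we give the learner a second advantage, introduced by Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [5]. The benchmark halfspace must classify $x+\sigma\zeta$, where $\zeta$ is fresh Gaussian noise, while the learner's hypothesis sees $x$ itself. This relaxation speeds up polynomial regression from $n^{O(1/\epsilon^2)}$ to $n^{O(\log(1/\epsilon)/\sigma^2)}$ for $\sigma\le1$. We give evidence that the faster running time is nearly optimal among all algorithms. An ordinary agnostic learner meets the smoothed guarantee for every $\sigma$, so our lower bounds apply to ordinary learners too.

### 1.1 Sparse Parities and Noisy XOR

We use two noisy linear problems over $\mathbb F_2$. In $k$-SLPN, the examples are uniform points $x\in\{-1,1\}^n$. The label is $\prod_{i\in S}x_i$, flipped with probability $\eta$, and the task is to find the unknown set $S$ of size at most $k$. The assumption of [15] is the following.

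▶ **Assumption 1.** *There are constants $\eta\in(0,1/2)$ and $c>0$ such that, for every sufficiently large constant $k$, no algorithm solves $k$-SLPN with noise rate $\eta$ in time $O(n^{ck})$.*

In the second problem the equations are sparse and the secret is dense. Let $\mathcal M_t(M,n)$ be the distribution of $M\times n$ zero-one matrices whose rows are independent uniform vectors of weight $t$. An instance of $\mathrm{XOR}_t(n,M,\eta)$ is a pair $(A,b)$ with $A\sim\mathcal M_t(M,n)$. In the *null* case, $b$ is uniform. In the *planted* case, $b=Ax+e \bmod 2$, where $x$ is uniform and $e$ has independent Bernoulli$(\eta)$ entries. An algorithm *solves* the problem if it distinguishes the two cases with advantage at least $1/3$.

▶ **Assumption 2.** *For every even $t\ge4$ there are constants $c_t>0$ and $r_t$ with the following property. For every integer $r\ge r_t$ and every constant $\eta\in(0,1/2)$, no randomized algorithm running in time $O(n^{c_tr})$ solves $\mathrm{XOR}_t(n,\lfloor n^{t/2}/r^{t/2-1}\rfloor,\eta)$ for infinitely many $n$.*

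This says that the Kikuchi hierarchy [22] is optimal at constant levels, up to a constant factor in the exponent. Schmidhuber and Hastings [20] show that $O(n^{t/2}/r^{t/2-1})$ equations suffice in time $n^{r+O(1)}$, and they prove a matching low-degree lower bound; see also Mao [19]. Sum-of-squares lower bounds for refutation follow the same curve up to polylogarithmic factors [16]. The hardness of sparse noisy equations has been used as an assumption since the work of Feige [10] and Alekhnovich [2].

We need the quantitative statement only for $t=4$. For other arities we use only its consequence for polynomial time (Fact 1).

### 1.2 Our results

Call an algorithm a *$(\sigma,\epsilon)$-learner* if, under the Gaussian marginal, it comes within $\epsilon$ of the best $\sigma$-smoothed error of a halfspace (Definition 4). The case $\sigma=0$ is ordinary agnostic learning.

Diakonikolas and Kane [6] proved that statistical query algorithms for this task have complexity $n^{\Omega(1/\sigma^2+\log(1/\epsilon))}$. Their result leaves room for algorithms outside that model, and also for an exponent that is a sum instead of a product.

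▶ **Question 1.** *Must the exponent of $n$ in the running time of a $(\sigma,\epsilon)$-learner grow like the product of $\log(1/\epsilon)$ and $1/\sigma^2$?*

Under Assumption 2 the answer is yes, up to a factor $\log(1/\sigma)$.

▶ **Theorem 1** (See Theorem 13 for details). *Suppose Assumption 2 holds. There is $\epsilon_0>0$ such that, for all constants $0\le\sigma\le1/3$ and $0<\epsilon\le\epsilon_0$, every $(\sigma,\epsilon)$-learner with running time $O(n^g)$ has*

$$g=\Omega\left(\frac{\log(\tau/\epsilon)}{\tau^2\log(1/\tau)}\right),\qquad\text{where }\tau=\max\{\sigma,500\epsilon\}.$$

*The implied constant does not depend on $\sigma$ or $\epsilon$.*

The two ends of this curve are worth stating separately.

▶ **Corollary 2.** *Under the hypotheses of Theorem 1:*

1. *If $\epsilon\le\sigma^2$, then $g=\Omega\big(\log(1/\epsilon)/(\sigma^2\log(1/\sigma))\big)$.*
2. *If $\sigma\le\epsilon$, and in particular for ordinary agnostic learning, then $g=\Omega\big(1/(\epsilon^2\log(1/\epsilon))\big)$.*

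Each bound is within one logarithmic factor of the exponent of polynomial regression (Appendix A and [14, 7]). The second rules out, under Assumption 2, the $n^{O(\log(1/\epsilon))}$ algorithm asked about in [15, Question 3].

We next return to the assumption of [15].

▶ **Question 2.** *Does sparse parity alone make the smoothed problem hard?*

▶ **Theorem 3** (See Theorem 14 for details). *Suppose Assumption 1 holds. There are constants $c,C>0$ such that, for all constants $\sigma\ge0$ and $\epsilon\in(0,1/2)$, every $(\sigma,\epsilon)$-learner with running time $O(n^g)$ has $g\ge c\log(1/\epsilon)/\log(2+\sigma)-C$.*

At $\sigma=0$ this is the bound of [15] for constant $\epsilon$. For each fixed $\sigma>0$, Theorem 3 and Appendix A together show that the optimal exponent is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$, given Assumption 1.

We do not remove the logarithmic factor in Theorem 1. We also do not derive Theorem 1 from Assumption 1, under which our exponent remains logarithmic in $1/\epsilon$.

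### 1.3 Our Techniques

Lifting a parity of $k$ bits to Gaussian space loses a constant factor of correlation in each coordinate. We instead lift a hidden *sum* of $k$ coordinates modulo a large power of two, $q$. Each residue becomes the phase of a Gaussian, and the loss per coordinate, including the loss due to smoothing, falls to $O(\tau^2\log(1/\tau))$. The total correlation may still be exponentially small in $k$, so additive error estimates are not enough. We choose the lift so that the correlation is exactly an integral of a positive function.

The remaining work is to obtain a hidden sum modulo $q$ from a problem over $\mathbb F_2$. A random 4-XOR matrix with $n^2/r$ rows typically has $4r$ rows that cancel, with signs, over the *integers*. Finding these rows solves the XOR instance. Because they cancel over the integers, they also cancel modulo $q$. Hence, for a random $u\in\mathbb Z_q^n$, the noisy vector $Au+e$ has a sparse hidden sum, which the learner can locate.

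The learner's guarantee applies only if the other coordinates look uniform. We arrange this in three steps.

1. We subsample the rows to a density polynomially below $n^2$.
2. We transfer pseudorandomness from modulus 2 to modulus $q$, one binary digit at a time.
3. These steps justify only a small power of $n$ many samples, so we use XOR of larger arity to stretch them to as many as the learner requests.

### 1.4 Related Work

Kalai, Klivans, Mansour and Servedio [14] introduced $\ell_1$ polynomial regression, which agnostically learns Gaussian halfspaces in time $n^{O(1/\epsilon^2)}$ by [7]. This is optimal for statistical queries [8].

Diakonikolas, Kane and Ren [9] assume subexponential hardness of LWE. For constants $c>0$ and $\alpha<2$, and for $\epsilon\le(\log n)^{-1/2-c}$, they obtain the lower bound $\min\{n^{\Omega((\epsilon\sqrt{\log n})^{-\alpha})},2^{n^{0.99}}\}$. Tiegel [21] proved a related result from lattice problems, and Huang and Juba [13] treat homogeneous halfspaces. These results concern the unsmoothed problem and need $\epsilon$ to tend to zero with $n$.

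Several of our ingredients come from earlier work.

- Testing one coordinate at a time with a learner is from [14], and lifting discrete examples to Gaussian ones is from [15].
- Periodic labels and Gaussians reduced modulo a period are the basis of continuous LWE and its applications [4, 12, 9, 21].
- Short dependencies among clauses were used for refutation by Feige, Kim and Ofek [11]. Applebaum, Barak and Wigderson [3] used planted dependencies as trapdoors for noisy linear maps, and related planted structure to the hardness of learning juntas; see also [1].
- The digit-by-digit hybrid argument follows the reduction of Liu, Wang, Yang and Yu [17] for LPN over $\mathbb Z_{2^s}$.
- Making new samples from sparse combinations of old ones goes back to Lyubashevsky [18].

## 2 Preliminaries

We write $\gamma_n$ for the standard Gaussian distribution on $\mathbb R^n$. A halfspace is a function $\mathsf{sign}(\langle w,x\rangle-\theta)$, and $\mathsf{MAJ}_T(x)=\mathsf{sign}(\sum_{j\in T}x_j)$. Our hard instances use only $\pm\mathsf{MAJ}_T$, so the lower bounds also hold for halfspaces through the origin. For a matrix $A$ and a set $S$ of rows, $A_S$ is the corresponding submatrix.

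**Smoothed Agnostic Learning:** For a random pair $(x,y)\in\mathbb R^n\times\{-1,1\}$ and a Boolean function $f$, let

$$\mathrm{cor}_\sigma(f)=\mathbb E[y\,f(x+\sigma\zeta)],$$

where $\zeta\sim\gamma_n$ is independent of $(x,y)$. The smoothed error of $f$ is $(1-\mathrm{cor}_\sigma(f))/2$. Let $\mathrm{opt}_\sigma$ be the infimum of this error over halfspaces. Translates of halfspaces are halfspaces, so $\mathrm{opt}_\sigma\ge\mathrm{opt}_0$.

▶ **Definition 4** (Smoothed learner [5]). A *$(\sigma,\epsilon)$-learner* receives independent examples from any distribution on $\mathbb R^n\times\{-1,1\}$ with marginal $\gamma_n$. With probability at least $2/3$, it outputs $h:\mathbb R^n\to\{-1,1\}$ such that $\Pr[h(x)\ne y]\le\mathrm{opt}_\sigma+\epsilon$. Its running time also bounds its number of examples and the time needed to evaluate $h$.

We always stop the learner and its hypothesis at their time bounds, substituting a default output. The real numbers that our reductions produce are draws from a constant number of explicit distributions, and we count each draw as one step. Simulating these draws to the precision that the learner reads raises its running time to a fixed power, which affects only the constants in our theorems.

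**Noisy XOR:** Surplus equations can be discarded, and $r$ in Assumption 2 can be any large constant. This gives the following.

▶ **Fact 1.** *Under Assumption 2, for every even $t\ge4$, every constant $\eta\in(0,1/2)$ and $M=o(n^{t/2})$, no polynomial-time algorithm solves $\mathrm{XOR}_t(n,M,\eta)$ for infinitely many $n$.*

**Fourier Representation of a Smoothed Majority:** For $v>0$ and $\zeta\sim\gamma_1$,

$$\mathbb E[\mathsf{sign}(u+v\zeta)]=\frac2\pi\int_0^\infty e^{-v^2\xi^2/2}\,\frac{\sin(\xi u)}{\xi}\,d\xi.$$

Indeed, both sides vanish at $u=0$ and have derivative $\sqrt{2/\pi}\,e^{-u^2/(2v^2)}/v$. Since $|\sin(\xi u)|/\xi\le|u|$, Fubini's theorem gives the next formula.

▶ **Fact 2.** *Let $x\sim\gamma_n$, $|T|=d\ge1$ and $u=\sum_{j\in T}x_j$. For $\sigma>0$,*

$$\mathrm{cor}_\sigma(\mathsf{MAJ}_T)=\frac2\pi\int_0^\infty\mathbb E[y\sin(\xi u)]\,e^{-\sigma^2d\xi^2/2}\,\frac{d\xi}{\xi}.$$

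*The left side is continuous at $\sigma=0$, because $u\neq0$ almost surely.*

## 3 Hardness of Smoothed Agnostic Learning from Noisy XOR

In this section we prove Theorem 1. We first show that a learner can locate a hidden modular sum. Section 3.1 produces such sums from binary matrices, and Section 3.2 uses them to solve noisy XOR.

Fix constants $0\le\sigma\le\tau\le1/3$ with $\tau>0$. Set

$$\Lambda=\ln(1/\tau)\ge1,\qquad\omega=2\sqrt\Lambda,\qquad\rho=e^{-\omega^2/2}=\tau^2\le1/9.$$

Let $q=2^s$ be a power of two with $q\ge1+1/\rho$.

▶ **Definition 5** (Sum Source). A *$k$-sum source* on $\mathbb Z_q^N$ with support $S\subseteq[N]$, $|S|=k$, is sampled as follows. Draw $\nu\in\mathbb Z_q$ from some fixed distribution with $\Pr[\nu\ne0]\le1/4$. Then draw $a\in\mathbb Z_q^N$ uniformly subject to $\sum_{i\in S}a_i=\nu$.

We begin with the lift of a single coordinate.

▶ **Lemma 6** (Gaussian Lift Modulo $q$). *There is a pair $(a,z)$, with $a$ uniform on $\mathbb Z_q$ and $z\sim\gamma_1$, such that*

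$$\phi(z):=\mathbb E[e^{2\pi ia/q}\mid z]=\kappa\,(e^{i\omega z}-\rho)$$

*for a real constant $\kappa\ge1-4\rho$.*

**Proof.** Draw $z\sim\gamma_1$. Relative to the uniform measure on the circle, $\omega z\bmod2\pi$ has density

$$P(\theta)=1+2\sum_{j\ge1}\rho^{j^2}\cos(j\theta)\le1+3\rho.$$

With probability $1/(1+3\rho)$, set $\theta=\omega z\bmod 2\pi$. Otherwise draw $\theta$ independently from the density $(1+3\rho-P)/(3\rho)$. Then $\theta$ is uniform, and

$$\mathbb E[e^{i\theta}\mid z]=\frac{e^{i\omega z}-\rho}{1+3\rho}.$$

Let $F(x)=\sum_{|j|\le q-2}\big(1-\frac{|j|}{q-1}\big)e^{ijx}$ be the Fejér kernel, which is nonnegative. Given $\theta$, choose $a\in\mathbb Z_q$ with probability $F(2\pi a/q-\theta)/q$. These probabilities sum to 1, and $a$ is uniform because $\theta$ is. The only frequency of $F$ congruent to $-1$ modulo $q$ is $-1$ itself, so

$$\mathbb E[e^{2\pi ia/q}\mid\theta,z]=\Big(1-\frac1{q-1}\Big)e^{i\theta}.$$

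The claim follows with $\kappa=(1-\frac1{q-1})/(1+3\rho)\ge(1-\rho)/(1+3\rho)\ge1-4\rho$. ◀

To *lift* a residue $a$ means to draw $z$ from its conditional distribution given $a$. Next we bound the correlation of a lifted sum with a smoothed halfspace.

▶ **Lemma 7.** *Let $k\ge2$ be even, $|T|=k-1$ and $\lambda\ge1/2$. Suppose $z$ is a standard Gaussian vector and $\mathbb E[y\mid z]=\lambda\,\mathrm{Im}\prod_{j\in T}\phi(z_j)$. Then*

$$\mathrm{cor}_\sigma(\mathsf{MAJ}_T)\ \ge\ \Gamma_k:=\frac{\tau}{42}\exp(-19k\tau^2\Lambda).$$

**Proof.** By continuity we may assume $\sigma>0$. For $z_1\sim\gamma_1$, define

$$\psi(\xi)=\mathbb E[\phi(z_1)e^{-i\xi z_1}]=\kappa\,e^{-(\xi-\omega)^2/2}\,(1-e^{-\omega\xi}).$$

This function is real. For $\xi>0$ we have $\psi(\xi)>0$ and $\psi(-\xi)=-e^{-\omega\xi}\psi(\xi)<0$.

Let $u=\sum_{j\in T}z_j$. Every complex number $Z$ satisfies $\mathrm{Im}(Z)\sin(\xi u)=\frac12\mathrm{Re}(Ze^{-i\xi u}-Ze^{i\xi u})$. The coordinates of $z$ are independent and $k-1$ is odd, so for $\xi>0$,

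$$\mathbb E[y\sin(\xi u)]=\frac\lambda2\left(\psi(\xi)^{k-1}-\psi(-\xi)^{k-1}\right)\ge\frac14\,\psi(\xi)^{k-1}>0.$$

We may therefore restrict the integral in Fact 2 to $\omega\le\xi\le\omega+1/\sqrt k$. On this interval $\xi\le2\omega$, and

$$\psi(\xi)^{k-1}\ge e^{-1/2}\big(\kappa(1-\rho^2)\big)^{k-1}\ge e^{-1/2}(1-5\rho)^{k}\ge e^{-1/2}e^{-10\rho k}.$$

The last step uses $1-x\ge e^{-2x}$ for $0\le x\le5/9$. It follows that

$$\mathrm{cor}_\sigma(\mathsf{MAJ}_T)\ge\frac{e^{-1/2}}{4\pi\omega\sqrt k}\,e^{-k(10\rho+2\sigma^2\omega^2)}\ge\frac{1}{42\sqrt{k\Lambda}}\,e^{-18k\tau^2\Lambda}.$$

Finally, with $x=k\tau^2\Lambda$, we have $\sqrt{k\Lambda}=\sqrt x/\tau\le e^x/\tau$. ◀

▶ **Lemma 8** (A Learner Finds the Support). *Let $k\geq2$ be an even constant with $\Gamma_k\ge4\epsilon$. Suppose there is a $(\sigma,\epsilon)$-learner with running time $O(n^g)$, where $g\ge1$ is an integer. Then there is an algorithm $\mathsf{Find}$ that takes $N^{g+2}$ vectors in $\mathbb Z_q^N$ and runs in time $O(N^{g+3})$. For all large $N$, if the vectors are independent samples from a $k$-sum source, it outputs the support with probability at least $0.99$.*

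**Proof.** Negate each sample with probability $1/2$. This makes $\nu$ symmetric, and $\lambda:=\mathbb E[\cos(2\pi\nu/q)]\ge1/2$. For each $i\in[N]$, run the following test.

1. Turn a sample $a$ into an example $(z,y)$. Obtain $z\in\mathbb R^{N-1}$ by independently lifting the coordinates $a_j$ with $j\ne i$. Draw $y\in\{-1,1\}$ with mean $-\sin(2\pi a_i/q)$.
2. Run the learner on such examples to obtain $h$. Estimate $\mathbb E[yh(z)]$ to within $\epsilon/2$, using $O(\epsilon^{-2}\log N)$ fresh examples.
3. Repeat $O(\log N)$ times, and put $i$ in the output if some estimate exceeds $\epsilon$.

Suppose $i\notin S$. Then $a_i$ is uniform and independent of the other coordinates. So $y$ is unbiased and independent of $z$, and every $h$ has correlation zero.

Suppose $i\in S$, and let $T=S\setminus\{i\}$. The coordinates other than $a_i$ are uniform and independent of $\nu$, so $z\sim\gamma_{N-1}$. Since $-a_i=\sum_{j\in T}a_j-\nu$ and $\nu$ is symmetric,

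$$\mathbb E[y\mid(a_j)_{j\ne i}]=\lambda\,\mathrm{Im}\prod_{j\in T}e^{2\pi\mathrm i a_j/q},$$

where $\mathrm i$ is the imaginary unit. By Lemma 6, $\mathbb E[y\mid z]=\lambda\,\mathrm{Im}\prod_{j\in T}\phi(z_j)$. Lemma 7 gives $\mathrm{opt}_\sigma\le1/2-2\epsilon$. Thus each run of the learner returns, with probability at least $2/3$, a hypothesis with correlation at least $2\epsilon$.

Hoeffding's inequality and a union bound show that all $N$ tests are correct with probability at least $0.99$. They use $O(N^{g+1}\log^2N)$ samples in total, and each sample takes time $O(N)$ to convert. ◀

### 3.1 From Binary Matrices to Sum Sources

For a noise rate $\eta$, let $\chi$ be the distribution of $\sum_{j<s}2^je_j\in\mathbb Z_q$, where the bits $e_j$ are independent Bernoulli$(\eta)$. A draw from $\chi$ is nonzero with probability at most $s\eta$. The next lemma transfers pseudorandomness from modulus 2 to modulus $q$, for many secrets at once.

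▶ **Lemma 9.** *Fix constants $t$, $\eta$, $\beta>0$ and $w\ge0$. Let $A\sim\mathcal M_t(M,n)$ and $E\sim\chi^{M\times L}$. Let $U\in\mathbb Z_q^{n\times L}$ have its first $w$ rows zero and its other entries uniform, and let $R\in\mathbb Z_q^{M\times L}$ be uniform. Suppose a randomized test running in time $T$ distinguishes $(A,AU+E)$ from $(A,R)$ with advantage at least $\beta$. Then $\mathrm{XOR}_t(n,O(ML^2),\eta)$ can be solved in time $\mathrm{poly}(T,n,M,L)$.*

**Proof.** Consider one column. Write its secret as $\sum_{j<s}2^ju_j$ and its noise as $\sum_{j<s}2^je_j$, with zero-one vectors $u_j$ and $e_j$. For $0\le d\le s$, put

$$Y_d=\sum_{j<d}2^j(Au_j+e_j)+2^dv\pmod q,$$

where $v\in\mathbb Z_q^M$ is uniform. Then $Y_0$ is uniform and $Y_s$ is the real column.

Given $b\in\{0,1\}^M$ and $d<s$, we can sample

$$\sum_{j<d}2^j(Au_j+e_j)+2^db+2^{d+1}v\pmod q.$$

If $b$ is uniform, this is distributed as $Y_d$. If $b=Au_d+e_d\bmod2$, it is distributed as $Y_{d+1}$, because $2^{d+1}v$ absorbs the even part of $Au_d+e_d$.

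Changing the columns one digit at a time gives a chain of $sL$ steps. Embedding $b$ at a uniformly random step gives a test $\mathcal D$ with advantage at least $\beta'=\beta/(sL)$. It distinguishes null binary instances from planted ones whose secret is uniform subject to its first $w$ bits being zero.

Now take an XOR instance with $BM$ equations, where $B=O(\beta'^{-2})$, and split it into $B$ blocks $(A_j,b_j)$. For each $x'\in\{0,1\}^w\times\{0\}^{n-w}$, record the frequency with which $\mathcal D$ accepts

$$\big(A_j,\ b_j+A_j(x'+x_j)\bmod2\big),\qquad j=1,\dots,B.$$

Here the $x_j$ are independent and uniform subject to their first $w$ bits being zero. Also record the acceptance frequency on $B$ simulated null instances. Answer "planted" if one of the first $2^w$ frequencies differs from the last by more than $\beta'/2$.

In the null case, all the frequencies have the same mean. In the planted case, one choice of $x'$ matches the first $w$ bits of the secret. For that choice the blocks are independent planted inputs for $\mathcal D$, so the mean differs by at least $\beta'$. By Hoeffding's inequality, for a suitable $B$ all the frequencies are within $\beta'/5$ of their means with probability at least $0.9$. ◀

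From now on let $k=2\ell=4r$ for an integer $r\ge4$. In a matrix with an even number of rows, call the first half of the rows *positive* and the second half *negative*. We identify each row with the set of variables that it contains.

▶ **Definition 10** (Cover). In a matrix with rows of weight 4, a *cover* is a set $S$ of $\ell$ positive and $\ell$ negative rows satisfying three conditions.

1. Rows of $S$ with the same sign are disjoint.
2. The positive rows and the negative rows of $S$ have the same union $W$.
3. The graph on $S$ that joins intersecting rows is connected.

The *planted distribution* $\mathcal P(M,n)$ chooses $S$ uniformly among sets of $\ell$ positive and $\ell$ negative indices. It then draws $A\sim\mathcal M_4(M,n)$ conditioned on $S$ being a cover.

In a cover, $|W|=4\ell$, and each variable of $W$ lies in exactly one positive and one negative row.

▶ **Lemma 11** (Finding a Planted Cover). *Suppose Assumption 2 holds and the algorithm $\mathsf{Find}$ of Lemma 8 exists. Fix an integer $\alpha\ge3$. For even $p$, let $n=p^\alpha$ and $N=n^2/p^3$. There is an algorithm running in time $O(n^{2g+6})$ that, for all large even $p$, given $A$ from $\mathcal P(N,n)$, outputs $S$ with probability at least $0.95$.*

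**Proof.** Set

$$m=N^{g+2},\qquad t=4\alpha(g+4)+2,$$

and fix a constant $\eta>0$ with $k(t+1)s\eta\le1/400$. The algorithm draws independently

$$U\in\mathbb Z_q^{n\times m}\text{ uniform},\qquad E\sim\chi^{N\times p},\qquad V\sim\mathcal M_t(m,p),\qquad E'\sim\chi^{N\times m},$$

and computes

$$Y=AU+EV^{\mathsf T}+E'\pmod q.$$

It negates the negative rows of $Y$ and runs $\mathsf{Find}$ on the $m$ columns. Since $A$ and $V$ are sparse and $n\le N\le n^2$, this takes time $O(N^{g+3})\le O(n^{2g+6})$.

Let $J=[N]\setminus S$. Let $Y^*$ be obtained from $Y$ by replacing $Y_J$ with an independent uniform matrix.

▶ **Claim 1.** *With $Y^*$ in place of $Y$, the algorithm outputs $S$ with probability at least $0.98$.*

**Proof of Claim.** Condition on $A$, $S$ and $E$. The columns of $Y^*$ are then independent and identically distributed.

After the negative rows are negated, every nonzero column of $A_S$ is a difference of two unit vectors. These differences correspond to the edges of a connected graph on $S$, so they generate the zero-sum subgroup of $\mathbb Z_q^S$. The contribution of a uniform column of $U$ is therefore uniform on this subgroup.

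Thus, apart from the bound on $\Pr[\nu\ne0]$, each signed column of $Y^*$ has the form in Definition 5. Here $\nu$ is a signed sum of $kt$ entries of $E$ and $k$ entries of $E'$. Averaged over $E$, the probability that $\nu\neq0$ is at most $k(t+1)s\eta\le1/400$. By Markov's inequality, $\Pr[\nu\ne0\mid E]\le1/4$ with probability at least $0.99$. In that case Lemma 8 applies. ◀

▶ **Claim 2.** *For all large even $p$, the probabilities of outputting $S$ on $Y$ and on $Y^*$ differ by at most $0.02$.*

**Proof of Claim.** Relabeling the variables does not change the distribution of $(S,Y)$ or of $(S,Y^*)$. We may therefore assume $W=\{1,\dots,4\ell\}$.

Let $U_0\in\mathbb Z_q^{n\times p}$ have its first $4\ell$ rows zero and its other entries uniform. Replacing $U$ by $U+U_0V^{\mathsf T}$ does not change the experiment. Since $A_SU_0=0$, we may write

$$Y_S=A_SU+E_SV^{\mathsf T}+E'_S,\qquad Y_J=A_JU+(A_JU_0+E_J)V^{\mathsf T}+E'_J.$$

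We make two changes, and after each we examine the probability of outputting $S$.

*First, replace $A_JU_0+E_J$ by a uniform matrix $B\in\mathbb Z_q^{(N-k)\times p}$.* A test that is given $A_J$ and one of these two matrices can sample everything else itself, including $S$. It can then check whether the algorithm outputs $S$. If the probability changes by more than $0.01$, Lemma 9 with $L=p$ and $w=4\ell$ solves 4-XOR on $n$ variables with $O(Np^2)=O(n^2/p)$ equations, in polynomial time.

*Second, replace $BV^{\mathsf T}+E'_J$ by a uniform matrix.* Its transpose is $VB^{\mathsf T}+(E'_J)^{\mathsf T}$. Again a test that is given $V$ and this matrix can sample everything else. If the probability changes by more than $0.01$, Lemma 9 with $L=N-k$ and $w=0$ solves $t$-XOR on $p$ variables in polynomial time. The number of equations is

$$O(mN^2)=O(p^{2\alpha(g+4)})=o(p^{t/2}).$$

By Fact 1, each of these two events occurs for only finitely many $p$. After both changes, $Y_J$ is uniform and independent of $Y_S$, which is the distribution of $Y^*$. ◀

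The two claims prove the lemma. ◀

### 3.2 Solving Noisy XOR

At the density of Assumption 2, planting a cover barely changes the distribution of the matrix.

▶ **Lemma 12.** *Let $D=2\lfloor n^2/(2r)\rfloor$. For large $n$, the distribution of $A$ under $\mathcal P(D,n)$ is within total variation distance $0.01$ of $\mathcal M_4(D,n)$.*

**Proof.** Let $X$ be the number of covers in $A\sim\mathcal M_4(D,n)$. The likelihood ratio of the planted distribution is $X/\mathbb EX$. The distance is therefore at most $\sqrt{\mathrm{Var}X}/(2\,\mathbb EX)$.

*First moment.* View each row as an ordered 4-tuple of distinct variables, so that each tuple has probability at least $n^{-4}$. Fix $S$. There are $(1-o(1))n^{4\ell}$ ways to fill its positive rows with distinct variables, and $(4\ell)!$ ways to arrange those variables in its negative rows.

A disconnected arrangement matches some $j$ positive rows entirely with some $j$ negative rows, where $1\le j<\ell$. The fraction of such arrangements is at most

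$$\sum_{j=1}^{\ell-1}\binom\ell j^2\binom{4\ell}{4j}^{-1}\le\sum_{j=1}^{\ell-1}\binom\ell j^{-2}\le\frac12.$$

Using $\ell=2r$, $(4\ell)!\ge(4\ell/e)^{4\ell}$ and $\ell!\le\ell^\ell$, we get

$$\mathbb EX\ge\Big(\frac12-o(1)\Big)\binom{D/2}{\ell}^2\frac{(4\ell)!}{n^{4\ell}}\ge\Big(\frac12-o(1)\Big)\Big(\frac4e\Big)^{4\ell}\ge10^5.$$

*Second moment.* Disjoint sets of rows are independent. Now condition on the rows of a cover $S$, and consider a set $S'$ that shares $j$ rows with it, where $1\le j<k$.

Let $v$ be the number of variables that occur in exactly one shared row. Connectivity of $S$ gives $v\ge1$. For $S'$ to be a cover, $v$ of the $4(k-j)$ positions in its other rows must hold these variables, and the remaining positions must be equal in pairs. There are $O(n^{2(k-j)-v/2})$ ways for this to happen, each with probability $O(n^{-4(k-j)})$.

There are $O(n^{2(k-j)})$ choices of $S'$. So the conditional expected number of other covers that overlap $S$ is $O(n^{-1/2})$. Hence $\mathrm{Var}X\le(1+o(1))\,\mathbb EX$, and the lemma follows. ◀

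We can now prove the main theorem.

▶ **Theorem 13** (Hardness of Smoothed Agnostic Learning). *Suppose Assumption 2 holds. There are constants $c,\epsilon_0>0$ with the following property. Let $0\le\sigma\le1/3$ and $0<\epsilon\le\epsilon_0$ be constants, and put*

$$\tau=\max\{\sigma,500\epsilon\},\qquad K=\frac{\ln(\tau/\epsilon)}{\tau^2\ln(1/\tau)}.$$

*Then every $(\sigma,\epsilon)$-learner with running time $O(n^g)$ has $g\ge cK$.*

**Proof.** Choose $\epsilon_0$ small enough that $\tau\le1/3$. If $\tau\ge\sqrt\epsilon$ then $K\ge\frac12\ln(1/\epsilon)$, and otherwise $K\ge1/\tau>\epsilon^{-1/2}$. So, by decreasing $\epsilon_0$, we may assume that $K$ exceeds any given constant. We may also round $g$ up to a positive integer.

Let $k=4r$ be the largest multiple of 4 with $k\le K/114$. We may assume $r\ge\max\{4,r_4\}$. Since $\tau/\epsilon\ge500$,

$$19k\tau^2\Lambda\le\frac16\ln\frac\tau\epsilon\le\ln\frac{\tau}{168\epsilon}.$$

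Thus $\Gamma_k\ge4\epsilon$, and Lemmas 8 and 11 apply. Take $\alpha=\max\{3,\lceil24/c_4\rceil\}$. Let $n=p^\alpha$, $N=n^2/p^3$ and $D=2\lfloor n^2/(2r)\rfloor$, where $p$ is a large even integer.

Given an instance $(A,b)$ of $\mathrm{XOR}_4(n,D,1/(100k))$, proceed as follows.

1. Repeat $5(2p^3)^k$ times: choose $N/2$ positive rows and $N/2$ negative rows uniformly at random, and run the algorithm of Lemma 11 on this submatrix.
2. If no output is a cover, answer with a random bit.
3. Otherwise let $S'$ be the first cover found, and answer "planted" exactly when $\sum_{i\in S'}b_i$ is even.

Suppose for the moment that $A$ is drawn from $\mathcal P(D,n)$. A given repetition contains all of $S$ with probability at least $(N/(2D))^k\ge(2p^3)^{-k}$. So some repetition contains $S$ with probability at least $0.99$. By symmetry, the first such submatrix, together with $S$, has the distribution $\mathcal P(N,n)$. By Lemma 11, a cover is found with probability at least $0.94$. By Lemma 12, a cover is found with probability at least $0.93$ when $A\sim\mathcal M_4(D,n)$.

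The search does not look at $b$. In the null case, the answer is therefore an unbiased bit. In the planted case, the rows of $S'$ sum to zero modulo 2, so $\sum_{i\in S'}b_i$ has the parity of $k$ noise bits. It is even with probability at least $0.99$. The advantage is thus at least $0.93\cdot0.49>1/3$.

The running time is

$$O(p^{3k}n^{2g+6})=O(n^{12r/\alpha+2g+6})\le O(n^{c_4r/2+2g+6}).$$

Since $D\le\lfloor n^2/r\rfloor$, Assumption 2 forces $2g+6>c_4r/2$. As $r=\Theta(K)$ and $K$ is large, $g\ge cK$. ◀

For Corollary 2, take $\epsilon_0\le500^{-2}$. If $\epsilon\le\sigma^2$, then $\tau=\sigma$ and $\ln(\tau/\epsilon)\ge\frac12\ln(1/\epsilon)$. If $\sigma\le\epsilon$, then $\tau=500\epsilon$.

## 4 Hardness of Smoothed Agnostic Learning from Sparse Parities

In this section we prove Theorem 3. The reduction is that of [15], with the sign of each coordinate replaced by its sine. With this lift, Fact 2 again produces an integrand of constant sign.

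▶ **Theorem 14.** *Let $\sigma\ge0$, $\eta\in(0,1/2)$, $k$ and $\epsilon>0$ be constants with*

$$\epsilon\le\frac{1-2\eta}{10}\Big(6\sqrt{1+\sigma^2}\Big)^{-(k+1)}.$$

*If there is a $(\sigma,\epsilon)$-learner with running time $O(n^g)$, where $g\ge1$, then $k$-SLPN with noise rate $\eta$ can be solved in time $O(n^{g+3})$.*

**Proof.** Lift a bit $x$ by drawing $z$ with density $1+x\sin z$ relative to $\gamma_1$. If $x$ is uniform, then $z\sim\gamma_1$ and $\mathbb E[x\mid z]=\sin z$. Lifting every coordinate of a noisy parity on a set $T$ therefore gives a Gaussian vector $z$ with

$$\mathbb E[y\mid z]=(1-2\eta)\prod_{j\in T}\sin z_j.$$

Suppose $d=|T|\le k+1$ is odd. We have $\mathbb E[\sin(z_1)e^{i\xi z_1}]=i\,e^{-(1+\xi^2)/2}\sinh\xi$. For $\sigma>0$, Fact 2 then gives

$$|\mathrm{cor}_\sigma(\mathsf{MAJ}_T)|=(1-2\eta)\,\frac2\pi\int_0^\infty\Big(e^{-(1+(1+\sigma^2)\xi^2)/2}\sinh\xi\Big)^d\,\frac{d\xi}\xi.$$

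Put $\xi_0=(1+\sigma^2)^{-1/2}$. On $[\xi_0/2,\xi_0]$, the expression in parentheses is at least $\xi_0/(2e)$. Hence

$$|\mathrm{cor}_\sigma(\mathsf{MAJ}_T)|\ge\frac25(1-2\eta)\Big(\frac{\xi_0}6\Big)^{k+1}\ge4\epsilon.$$

The case $\sigma=0$ follows by continuity. One of $\pm\mathsf{MAJ}_T$ therefore shows that $\mathrm{opt}_\sigma\le1/2-2\epsilon$.

To decide whether $i\in S$, replace $x_i$ by a fresh uniform bit and form two versions of the examples. The first makes no further change. The second appends a new uniform bit and multiplies the label by it. Lift both versions, and test each for a hypothesis with correlation above $\epsilon$, as in steps 2 and 3 of Lemma 8.

If $i\in S$, the label is unbiased and independent of the input in both versions, so no correlation is found. If $i\notin S$, one version is a noisy parity of odd size at most $k+1$, so a correlation is found. The sample and time bounds are as in Lemma 8. ◀

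Theorem 3 follows by taking the largest $k$ that Theorem 14 allows. When this $k$ is too small for Assumption 1 to apply, the claim holds by the choice of $C$.

## 5 Conclusion and Open Problems

Under the noisy XOR assumption, we determined the exponent of smoothed agnostic learning of Gaussian halfspaces up to a factor $\log(1/\sigma)$, for constants $\sigma\le1/3$ and sufficiently small $\epsilon\le\sigma^2$. Under the same assumption, we determined the exponent of the unsmoothed problem up to a factor $\log(1/\epsilon)$ for small constant $\epsilon$. Under the sparse parity assumption, we showed that the exponent is $\Theta(\log(1/\epsilon))$ for every fixed $\sigma>0$.

The remaining logarithm comes from Lemma 6, where the frequency $\omega$ must be of order $\sqrt{\log(1/\tau)}$ for the phase of a Gaussian to be nearly uniform.

▶ **Question 3.** *Can the factor $\log(1/\tau)$ be removed from Theorem 1? Does Assumption 1 alone imply an exponent $\omega(\log(1/\epsilon))$ for the unsmoothed problem?*

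## A The Upper Bound

For comparison we record the running time of polynomial regression under the Gaussian marginal. This is a special case of the approach of [5], and we claim no novelty for it.

We use the following guarantee from the analysis of $\ell_1$ polynomial regression [14, Theorem 5]. In time $\mathrm{poly}(n^d,1/\epsilon)$, the algorithm returns, with probability at least $2/3$, a Boolean hypothesis with error at most

$$\frac12\inf_{\deg P\le d}\mathbb E|y-P(x)|+\frac\epsilon2.$$

▶ **Theorem 15.** *For every $\sigma>0$ there is a $(\sigma,\epsilon)$-learner with running time $\mathrm{poly}(n^d,1/\epsilon)$, where $d=\lceil2\ln(1/\epsilon)/\ln(1+\sigma^2)\rceil$.*

**Proof.** Let $f$ be a halfspace and put $f_\sigma(x)=\mathbb E_\zeta[f(x+\sigma\zeta)]$. Since $|f_\sigma|\le1$, the smoothed error of $f$ equals $\frac12\mathbb E|y-f_\sigma(x)|$.

Set $\varrho=(1+\sigma^2)^{-1/2}$. Then $f_\sigma$ is the result of applying the Ornstein–Uhlenbeck operator with parameter $\varrho$ to the Boolean function $x\mapsto f(x/\varrho)$. This operator multiplies the Hermite component of degree $j$ by $\varrho^j$. The truncation $P$ of $f_\sigma$ to degree $d$ therefore satisfies

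$$\mathbb E|f_\sigma-P|\le\|f_\sigma-P\|_2\le\varrho^{d}\le\epsilon.$$

By the triangle inequality, $\frac12\mathbb E|y-P(x)|$ exceeds the smoothed error of $f$ by at most $\epsilon/2$. Taking the infimum over $f$ and applying the regression guarantee gives error at most $\mathrm{opt}_\sigma+\epsilon$. ◀
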